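\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\PBR}{\mathrm{PBR}}
\newcommand{\SBR}{\mathrm{SBR}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Large-Penalty Stability of Competitive One-Step-Ahead Control in
Friedkin--Johnsen Networks: Repeated Modes, Zero Damping, and Explicit
Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
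This paper determines when large control penalties, held in fixed
ratios, stabilize a Friedkin--Johnsen network of $n$ agents steered by
$p$ myopic players. The damping test of Gentil and Bhaya requires simple
peripheral eigenvalues, nonzero damping, and exact Nash feedback, and it
gives no value for the penalty. We treat arbitrary multiplicities, under
exact feedback and under one parallel or sequential best-response sweep.
For positive damping we give an explicit penalty threshold whose constant
cannot be lowered. A finite necessary and sufficient test also decides
the zero-damping case. Under exact feedback the deciding term of the
spectral radius has order at most $(n-1)p$ in the inverse penalty, and
for $n>5p$ there are instances with signed influence in which it has
order $(n-5p)p+1$. We then characterize the marginal networks that are
stabilized by every nonnegative influence matrix meeting a necessary rank
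condition; among irreducible networks, these are the primitive and the
doubly stochastic ones. For primitive marginal networks and nonzero
nonnegative influence, the worst-case threshold, relative to the
influence strength, is of the order of the mixing time.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the Friedkin--Johnsen (FJ) model \cite{FJ1990}, each agent combines
DeGroot averaging \cite{DeGroot1974} with a pull toward its initial
opinion; \cite{PT2017} is a survey. Gentil and Bhaya \cite{GB2026} add
external players who compete to steer the opinions. Each player minimizes
a one-step tracking error plus a quadratic penalty on its action. They
show that the stage game has an exact potential and a unique Nash action,
which may be applied exactly or approximated by one best-response sweep
per time step. A sequel \cite{GBsparse} lets the players choose sparse
supports, but makes no general stability claim for the competitive loop.

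The central stability result, \cite[Thm.~2]{GB2026}, concerns penalties
$\Gamma=t\bar\Gamma$ with $t$ large. Suppose that every eigenvalue of the
network on the unit circle is simple. Exact Nash feedback is then stable
for large $t$ if a signed damping coefficient is positive at each of
these eigenvalues, and unstable if one coefficient is negative. In
particular, nonzero nonnegative influence stabilizes every primitive
marginal network \cite[Cor.~1]{GB2026}. Repeated eigenvalues and zero
damping are left open there. The first restriction is substantial, since
it excludes every network with two closed communities of non-stubborn
agents.

Three questions therefore remain. First, what replaces the damping test
for repeated eigenvalues and for one-sweep play, and how large must the
penalty be? Second, when the damping vanishes, how many orders of the
expansion can be needed to decide stability? Third, on which networks
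does nonnegativity of the influence suffice? We answer each of them, the
second up to a lower-order term when $n$ is large relative to $p$.

Several of our tools are classical. The first-order splitting of a
semisimple eigenvalue is described in \cite[Ch.~II]{Kato}. Positive
stability of residue matrices is the basic condition of low-gain control
\cite{Davison1976,LT1997}, and we take from \cite{RW2003,KLR2009} the
idea of a separate small-gain estimate around each marginal frequency.
Stability tests built from pairwise sums or products of eigenvalues go
back to Routh; see \cite{Fuller1968,STA1990}. Related orders of contact
are studied for stable bivariate polynomials in \cite{BKPS}.

\subsection{Contributions of the Present Work}

\begin{enumerate}
\item \textbf{Repeated modes and an explicit threshold.}
One family of damping matrices governs exact, parallel, and sequential
play on every marginal FJ network. When these matrices are positive
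stable, we obtain an explicit penalty threshold
(Theorem~\ref{thm:main}). Its constant is optimal already for two players
and one simple mode (Proposition~\ref{prop:sharp}).

\item \textbf{The zero-damping case.}
A finite sign test is necessary and sufficient for large-penalty
stability (Theorem~\ref{thm:complete}). Under exact feedback, the
spectral radius of a marginal network either equals one for all large $t$
or departs from one at an order $t^{-q}$ with $q\le(n-1)p$. For $n>5p$
and signed influence, both stability and instability occur with
$q=(n-5p)p+1$ (Theorem~\ref{thm:order}).

\item \textbf{Networks on which nonnegative influence suffices.}
We characterize the marginal networks that are stabilized at large
penalties by every nonnegative influence matrix satisfying a necessary
rank condition (Theorem~\ref{thm:classification}).

\item \textbf{A mixing-time threshold.}
On a primitive marginal network with mixing time $\tau$, every nonzero
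influence matrix $B\ge0$ is stabilizing under all three protocols once
$\|B\Gamma^{-1}B^\top\|_\infty<1/(8\tau+4)$. For large $\tau$, this bound
cannot be replaced by $15/\tau$ (Corollary~\ref{cor:mixing}).
\end{enumerate}

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation and Conventions}

We write $\sigma(X)$, $\rho(X)$, and $X^*$ for the spectrum, spectral
radius, and conjugate transpose of $X$. The matrix $X$ is \emph{Schur} if
$\rho(X)<1$ and \emph{positive stable} if all its eigenvalues have
positive real parts. Inequalities between matrices and the modulus $|X|$
are entrywise. The norm $\|X\|_\infty$ is the largest absolute row sum,
and $\|\cdot\|_2$ is Euclidean. The vector of ones is $\one$, and $e_j$
is a coordinate vector.

\subsection{Controlled Model and Protocols}

We use the model of \cite{GB2026}, with $n\ge2$ agents and $p$ players:
\begin{equation}
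x(k+1)=Ax(k)+d+Bu(k).
\label{eq:model}
\end{equation}
Here $A=(I-\Theta)W$, the matrix $W$ is row-stochastic, $\Theta$ is
diagonal with entries in $[0,1]$, and $d=\Theta x(0)$. Every
row-substochastic matrix has this form, and we call any such $A$ an
\emph{FJ matrix}. It is \emph{marginal} if $\rho(A)=1$. The columns $b_m$
of $B\in\mathbb R^{n\times p}$ are the influence directions. Player $m$
chooses the scalar $u_m(k)$ to minimize
$\|x(k+1)-g_m\|_2^2+\gamma_mu_m(k)^2$, where $\gamma_m>0$.

Put $\Gamma=\operatorname{diag}(\gamma_m)$, $S=B^\top B+\Gamma$, and
$v_m=b_m^\top g_m$. Let $L$ be the strictly lower triangular part of
$B^\top B$. Exact Nash feedback (EQ), one parallel best-response sweep
(PBR), and one sequential sweep (SBR) all have the form
\begin{equation}
M_\nu u(k)=N_\nu u(k-1)+v-B^\top(Ax(k)+d),
\label{eq:protocol}
\end{equation}
with $M_\nu=S+N_\nu$ and
\[
N_{\EQ}=0,\qquad N_{\PBR}=-(L+L^\top),\qquad N_{\SBR}=-L^\top .
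\]
The transition matrix of the pair $(x(k),u(k-1))$ is
\begin{equation}
\cA_\nu=
\begin{bmatrix}I&-B\\0&M_\nu\end{bmatrix}^{-1}
\begin{bmatrix}A&0\\-B^\top A&N_\nu\end{bmatrix}.
\label{eq:augmented}
\end{equation}
For EQ the second block column vanishes, so we let $\cA_{\EQ}$ denote
only the leading block $(I-BS^{-1}B^\top)A$. This preserves the nonzero
eigenvalues. The order $n_\nu$ of $\cA_\nu$ is thus $n$ for EQ and $n+p$
for the sweeps.

Let $\Gamma=t\bar\Gamma$ with $\bar\Gamma$ fixed. Replacing $B$ by
$B\bar\Gamma^{-1/2}$ and $u$ by $\bar\Gamma^{1/2}u$ changes $\cA_\nu$ by
a similarity. Unless stated otherwise, we therefore assume
\[
\Gamma=tI,\qquad \eps:=1/t,
\]
and write $\cA_\nu(t)$. The loop is \emph{stable for large penalties} if
$\cA_\nu(t)$ is Schur for all sufficiently large $t$.

\subsection{Peripheral Modes}
\label{subsec:modes}

Call a set $\cC$ of agents a \emph{free class} if the block $A_{\cC\cC}$
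is irreducible and row-stochastic. Its members are not stubborn and give
no weight to outsiders. Let $\cC_1,\ldots,\cC_r$ be the free classes,
with periods $h_a$ and stationary distributions $\pi_a$, extended by
zero. Let $\Sigma$ be the set of eigenvalues of $A$ on the unit circle.
We use the following standard facts \cite{Seneta}.

The block of $A$ on the remaining agents is Schur. The class $\cC_a$
splits into $h_a$ cyclic subclasses, each of $\pi_a$-mass $1/h_a$. A
number $\mu$ lies in $\Sigma$ if and only if $\mu^{h_a}=1$ for some $a$.
It is then semisimple, and its multiplicity $r_\mu$ is the number of such
$a$. For each such $a$ there is a right eigenvector $x_{a\mu}$ that
equals $\mu^j$ on the $j$th subclass of $\cC_a$ and vanishes on the other
free classes. The matching left eigenvector $y_{a\mu}$ is the entrywise
product of $\pi_a$ and $x_{a\mu}$. The vector $x_{a1}\ge0$ lists the
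probabilities of absorption in $\cC_a$.

In particular $r_\mu\le r_1=r$, so the simplicity hypothesis of
\cite{GB2026} means exactly that $r=1$. Collect the eigenvectors in
$X_\mu,Y_\mu\in\mathbb C^{n\times r_\mu}$, so that
\[
AX_\mu=\mu X_\mu,\qquad Y_\mu^*A=\mu Y_\mu^*,\qquad Y_\mu^*X_\mu=I .
\]
The spectral projector of $\mu$ is $\Pi_\mu=X_\mu Y_\mu^*$.

\begin{definition}[Damping matrices]
For marginal $A$ and $\mu\in\Sigma$, put
\begin{equation}
U_\mu:=B^\top Y_\mu,\quad V_\mu:=B^\top X_\mu,\quad K_\mu:=U_\mu^*V_\mu .
\label{eq:K}
\end{equation}
The \emph{first-order damping} is
\[
\alpha:=\min\{\re s:\ s\in\sigma(K_\mu),\ \mu\in\Sigma\}.
\]
\end{definition}

Another choice of dual bases changes $K_\mu$ by a similarity. For $r=1$,
the number $\re K_\mu$ is the damping coefficient of \cite{GB2026}.

\section{Reduction of the Closed-Loop Spectrum}
\label{sec:reduction}

The protocol enters the characteristic equation through a single term,
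and that term does not depend on the penalty.

\begin{lemma}[Common characteristic polynomial]
\label{lem:pencil}
Let
\begin{equation}
\chi_\nu(z,\eps):=\det
\begin{bmatrix}I-zA&-B\\ \eps B^\top&I+\eps(1-z)N_\nu\end{bmatrix}
\label{eq:chi}
\end{equation}
and $\Delta(\eps):=\det(I+\eps(B^\top B+N_\nu))$. Then $\Delta(\eps)>0$
for $\eps\ge0$, and
\begin{equation}
\chi_\nu(z,\eps)=\Delta(\eps)\det(I-z\cA_\nu(t)).
\label{eq:chi-identity}
\end{equation}
The polynomial $\chi_\nu$ has degree at most $p$ in $\eps$. As
$t\to\infty$, the eigenvalues of $\cA_\nu(t)$ tend to those of $A$,
together with $n_\nu-n$ zeros.
\end{lemma}

\begin{proof}
By \eqref{eq:augmented},
\[
\det M_\nu\,\det(I-z\cA_\nu)=\det
\begin{bmatrix}I-zA&-B\\ zB^\top A&M_\nu-zN_\nu\end{bmatrix}.
\]
Add $B^\top$ times the first block row to the second, which becomes
$[\,B^\top\ \ tI+(1-z)N_\nu\,]$. Multiplying this row by $\eps$ gives
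\eqref{eq:chi-identity}. The matrix $B^\top B+N_\nu$ is positive
semidefinite or triangular with nonnegative diagonal, so $\Delta>0$.
Finally, $\eps$ occurs in only $p$ rows of \eqref{eq:chi}, and
$\chi_\nu(z,0)=\det(I-zA)$.
\end{proof}

For $\mu\in\Sigma$, define
\begin{align}
Z_\mu(z)&:=\bigl(I-z(A-\mu\Pi_\mu)\bigr)^{-1}(I-\Pi_\mu),\nonumber\\
H_\mu(z)&:=B^\top Z_\mu(z)B+(1-z)N_\nu .
\label{eq:H}
\end{align}
Thus $(I-zA)^{-1}=\Pi_\mu/(1-\mu z)+Z_\mu(z)$. The compact sets
\[
\Omega_\mu:=\Bigl\{|z|\le1:\
|1-\mu z|=\min_{\mu'\in\Sigma}|1-\mu'z|\Bigr\}
\]
cover the closed unit disk. In that disk, the inverse defining $Z_\mu$
fails to exist only at the points $\bar\mu'$ with
$\mu'\in\Sigma\setminus\{\mu\}$. Hence $H_\mu$ is holomorphic on a
neighborhood of $\Omega_\mu$.

\begin{lemma}[Exact modal reduction]
\label{lem:reduction}
At every $z$ where $Z_\mu$ is defined, $\chi_\nu(z,\eps)=0$ if and only
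if the system
\begin{equation}
(1-\mu z)\xi=U_\mu^*u,\qquad V_\mu\xi+(tI+H_\mu(z))u=0
\label{eq:reduced}
\end{equation}
has a solution $(\xi,u)\ne0$.
\end{lemma}

\begin{proof}
Apply $\Pi_\mu$ and $I-\Pi_\mu$ to the equation $(I-zA)x=Bu$. It holds if
and only if $x=X_\mu\xi+Z_\mu(z)Bu$ with $(1-\mu z)\xi=U_\mu^*u$. Insert
this $x$ in the second block row of \eqref{eq:chi}.
\end{proof}

\begin{definition}[Admissible influence]
For marginal $A$, the matrix $B$ is \emph{admissible} if $U_\mu$ and
$V_\mu$ have rank $r_\mu$ for every $\mu\in\Sigma$.
\end{definition}

\begin{remark}[Admissibility is necessary]
If one of these ranks is deficient, the square system \eqref{eq:reduced}
is singular at $z=\bar\mu$. Then $\mu$ is a closed-loop eigenvalue for
every $t$. In particular, stability requires at least $r$ players.
\end{remark}

The same matrix $B$ appears as input and output in \eqref{eq:chi}. The
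next lemma shows that this symmetry can be removed by adding followers.
It is the source of our extremal examples.

\begin{lemma}[Realization of output feedback]
\label{lem:realization}
Let $A_0$ be an FJ matrix of order $n_0$, and let
$B_0\in\mathbb R^{n_0\times p}$ and $C_0\in\mathbb R^{p\times n_0}$. For
every $\kappa>0$ there are an FJ matrix $A$, with the same nonzero
eigenvalues and multiplicities as $A_0$, and a real $B$ such that
\begin{equation}
B^\top(I-zA)^{-1}B=\kappa I+zC_0(I-zA_0)^{-1}B_0 .
\label{eq:realization}
\end{equation}
The nonzero eigenvalues of $\cA_{\EQ}(t)$ are those of
$A_0-B_0C_0/(t+\kappa)$. For large $\kappa$, the order of $A$ can be
taken to be $n_0+2p$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $B_1:=\delta B_0$ satisfies
$\|B_1\|_2^2<\kappa$. For an integer $J\ge1$, put
\begin{align*}
B_2&:=\bigl((\kappa I-B_1^\top B_1)/(2J)\bigr)^{1/2},\\
E&:=(JB_2)^{-1}(\delta^{-1}C_0-B_1^\top A_0).
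\end{align*}
Then $\|E\|_\infty\le1$ if $J$ is large, and also if $J=\delta=1$ and
$\kappa$ is large. Write $E=E_+-E_-$ in terms of its entrywise positive
and negative parts. Let $\widehat E$ stack $J$ copies of $E_+$ and $J$
copies of $E_-$. Let $\widehat B$ stack $J$ copies of $B_2$ and $J$
copies of $-B_2$. Set
\[
A=\begin{bmatrix}A_0&0\\ \widehat E&0\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\ \widehat B\end{bmatrix}.
\]
This $A$ is row-substochastic, $B^\top B=\kappa I$, and for $k\ge1$
\[
B^\top A^kB=(B_1^\top A_0+JB_2E)A_0^{k-1}B_1=C_0A_0^{k-1}B_0 .
\]
This proves \eqref{eq:realization}. Taking a Schur complement in
\eqref{eq:chi} and using Sylvester's determinant identity, we find that
$\chi_{\EQ}$ is a positive multiple of
$\det(I-zA_0+zB_0C_0/(t+\kappa))$.
\end{proof}

\section{Large-Penalty Closed-Loop Stability}
\label{sec:stability}

\subsection{Repeated Modes and an Explicit Threshold}

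Fix any norm $\|\cdot\|$ on $\mathbb C^p$, with its induced matrix norm.
When $\alpha>0$, the numbers
\begin{equation}
\begin{aligned}
\eta_\mu&:=\max_{z\in\Omega_\mu}\|H_\mu(z)\|,\\
\beta_\mu&:=\sup_{\re s\ge0}\|I-V_\mu(sI+K_\mu)^{-1}U_\mu^*\|
\end{aligned}
\label{eq:eta-beta}
\end{equation}
are finite and independent of $t$.

\begin{theorem}[Large-penalty stability for arbitrary multiplicities]
\label{thm:main}
Let $A$ be an FJ matrix, let $B$ be real, and let
$\nu\in\{\EQ,\PBR,\SBR\}$.
\begin{enumerate}
\item If $\rho(A)<1$, then $\cA_\nu(t)$ is Schur whenever
\[
t>\max_{|z|\le1}\|B^\top(I-zA)^{-1}B+(1-z)N_\nu\|.
\]
\item If $\rho(A)=1$, then, as $t\to\infty$,
\begin{equation}
\rho(\cA_\nu(t))=1-\frac{\alpha}{t}+O(t^{-1-1/r}).
\label{eq:asymptotic}
\end{equation}
Hence $\alpha<0$ implies $\rho(\cA_\nu(t))>1$ for all large $t$.
\item If $\rho(A)=1$ and $\alpha>0$, then $\cA_\nu(t)$ is Schur whenever
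\begin{equation}
t>t_0:=\max_{\mu\in\Sigma}\beta_\mu\eta_\mu .
\label{eq:t0}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The case $\nu=\EQ$, $r\le1$ contains \cite[Thm.~2]{GB2026}, including its
error term. For $r=1$ the threshold also has a geometric form.

\begin{proposition}[Simple modes and sharpness]
\label{prop:sharp}
Let $r=1$ and $\alpha>0$, use the Euclidean norm, and define
$\phi_\mu\in[0,\pi/2)$ by
$\cos\phi_\mu=\re K_\mu/(\|U_\mu\|_2\|V_\mu\|_2)$. Then
\begin{equation}
t_0\le t_1:=\max_{\mu\in\Sigma}\frac{\eta_\mu}{\cos\phi_\mu}.
\label{eq:t1}
\end{equation}
For every $\phi\in[0,\pi/2)$ and $\vartheta<1$ there is a two-player
instance, with $r=1$, $\Sigma=\{1\}$, signed $B$, and $\phi_1=\phi$, in
which $\cA_{\EQ}(t)$ fails to be Schur at some $t>\vartheta t_1$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:main}.
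\end{proof}

\subsection{Zero First-Order Damping}

Theorem~\ref{thm:main} gives no verdict when $\alpha=0$. To cover this
case, let $\lambda_1,\ldots,\lambda_{n_\nu}$ be the eigenvalues of
$\cA_\nu(t)$. Following the classical construction
\cite{Fuller1968,STA1990}, put
\begin{equation}
\begin{aligned}
\Psi_\pm(y,\eps)&:=\Delta(\eps)\prod_i(1+y\mp\lambda_i),\\
\Psi_0(y,\eps)&:=\Delta(\eps)^{n_\nu-1}
\prod_{i<j}(1+y-\lambda_i\lambda_j).
\end{aligned}
\label{eq:Psi}
\end{equation}
Regard these as polynomials in $y$. We call their coefficients, from the
constant to the leading one, the \emph{test functions} of the loop.

\begin{theorem}[Necessary and sufficient criterion]
\label{thm:complete}
Let $A$ be an FJ matrix, let $B$ be real, and let
$\nu\in\{\EQ,\PBR,\SBR\}$. Every test function is a real polynomial in
$\eps$ of degree at most $(n_\nu-1)p$, obtained from the coefficients of
$\chi_\nu$ by ring operations.
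\begin{enumerate}
\item Suppose that every test function is nonzero and has a positive
lowest-order coefficient. Then the loop is stable for large penalties.
The least $t^*\ge0$ such that $\cA_\nu(t)$ is Schur for all $t>t^*$ is
the largest positive zero of $t\mapsto(\Psi_+\Psi_-\Psi_0)(0,1/t)$, or
$0$ if there is none.
\item Otherwise $\rho(\cA_\nu(t))\ge1$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:chi-identity}, $\Delta$ and its products with the elementary
symmetric functions of the $\lambda_i$ are, up to sign, the coefficients
of $\chi_\nu$ in $z$. They have degree at most $p$ in $\eps$, which
settles $\Psi_\pm$. The product in $\Psi_0$ is symmetric, has integer
coefficients, and has degree $n_\nu-1$ in each $\lambda_i$. By the
fundamental theorem on symmetric polynomials, it is an integer polynomial
in $y$ and the elementary symmetric functions, of total degree at most
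$n_\nu-1$ in the latter. The factor $\Delta^{n_\nu-1}$ clears the
denominators and gives the degree bound.

Fix $t$. If $\cA_\nu(t)$ is Schur, all zeros of the three real
polynomials \eqref{eq:Psi} have negative real parts. Their leading
coefficients are positive, so all their coefficients are positive. If
$\cA_\nu(t)$ is not Schur, take an eigenvalue with $|\lambda|\ge1$. For
real $\lambda$, the number $|\lambda|-1\ge0$ is a zero of $\Psi_+$ or
$\Psi_-$. For nonreal $\lambda$, the number $\lambda\bar\lambda-1\ge0$ is
a zero of $\Psi_0$. Some coefficient is then not positive. Thus
$\cA_\nu(t)$ is Schur if and only if all test functions are positive at
$\eps$. For small $\eps>0$, their signs are those of their lowest-order
coefficients.

Finally, $(\Psi_+\Psi_-\Psi_0)(0,\eps)$ vanishes if an eigenvalue lies on
the unit circle, and it is positive if the loop is Schur. The formula for
$t^*$ follows by continuity of the spectrum.
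\end{proof}

The next theorem shows how deep in the expansion the verdict can lie.

\begin{theorem}[Order of the deciding term]
\label{thm:order}
\mbox{}
\begin{enumerate}
\item Let $A$ be marginal, let $B$ be real, and let
$\nu\in\{\EQ,\PBR,\SBR\}$. Either $\rho(\cA_\nu(t))=1$ for all large $t$,
or
\begin{equation}
\rho(\cA_\nu(t))=1-c\,t^{-q}+o(t^{-q}),
\label{eq:order}
\end{equation}
where $c\ne0$ and $q$ is rational with $1\le q\le(n_\nu-1)p$.
\item Let $p\ge1$ and $n>5p$, and prescribe the sign of $c$. There are an
FJ matrix of order $n$ with $r=1$ and a matrix
$B\in\mathbb R^{n\times p}$ for which $\cA_{\EQ}(t)$ satisfies
\eqref{eq:order} with
\[
q=(n-5p)p+1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

Under exact feedback, the largest possible order is therefore
$(1-o(1))np$ as $n/p\to\infty$. Even with one player and simple
peripheral eigenvalues, no fixed number of terms of the eigenvalue
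expansions decides stability for all networks. A real simple mode is
better behaved, since $p$ explicit numbers decide its motion.

\begin{proposition}[Higher damping coefficients]
\label{prop:higher}
Let $\mu\in\Sigma$ be simple, let $\lambda_\mu(t)$ be the closed-loop
eigenvalue tending to $\mu$, and put
$\omega_j:=(-1)^jU_\mu^*H_\mu(\bar\mu)^jV_\mu$, so that $\omega_0=K_\mu$.
\begin{enumerate}
\item If $\re\omega_0=0$, then
\[
|\lambda_\mu(t)|=1-\bigl(\tfrac12|\omega_0|^2+\re\omega_1\bigr)t^{-2}
+O(t^{-3}).
\]
\item If $\mu=\pm1$ and $\omega_j$ is the first nonzero coefficient, then
$|\lambda_\mu(t)|=1-\omega_jt^{-j-1}+O(t^{-j-2})$.
\item If $\omega_0=\cdots=\omega_{p-1}=0$, then $\lambda_\mu(t)=\mu$ for
all large $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Eliminating $u$ from \eqref{eq:reduced} shows that $z=1/\lambda_\mu$
satisfies $\mu z-1=\eps U_\mu^*(I+\eps H_\mu(z))^{-1}V_\mu$. Near
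$\bar\mu$, the $z$-derivative of the right side is $O(\eps^2)$. Therefore
\[
\frac{\mu}{\lambda_\mu(t)}-1
=\bigl(1+O(\eps^2)\bigr)\sum_{j\ge0}\omega_j\eps^{j+1}.
\]
Taking moduli gives the first two claims, because the $\omega_j$ are real
for $\mu=\pm1$. Under the third hypothesis, all $\omega_j$ vanish by the
Cayley--Hamilton theorem.
\end{proof}

\begin{remark}[Dependence on the protocol]
The first-order damping does not involve $N_\nu$, whereas $\omega_1$
contains the term $-(1-\bar\mu)U_\mu^*N_\nu V_\mu$. The protocols can
therefore disagree when $\alpha=0$; see
Section~\ref{subsec:example-zero}.
\end{remark}

\section{Nonnegative Influence}
\label{sec:nonnegative}

\subsection{Networks on Which Nonnegativity Suffices}

When $B$ records exposure strengths, its entries are nonnegative. We now
identify all marginal networks on which this property, together with the
necessary rank condition, guarantees stability.

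\begin{theorem}[Classification of networks]
\label{thm:classification}
Let $A$ be a marginal FJ matrix and let $\nu\in\{\EQ,\PBR,\SBR\}$. The
following statements are equivalent.
\begin{enumerate}
\item[(a)] For every $p$ and every admissible $B\ge0$, the loop is stable
for large penalties.
\item[(b)] The same holds for $p=r$.
\item[(c)] The projector $\Pi_\mu$ is Hermitian for every
$\mu\in\Sigma\setminus\{1\}$, and $\Pi_1$ is symmetric or has rank one.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (c), and let $B\ge0$ be admissible. If $\Pi_\mu$ is Hermitian, we
may take $X_\mu=Y_\mu$ orthonormal, and $K_\mu=V_\mu^*V_\mu$ is positive
definite. If $\Pi_1$ has rank one, then $x_{11}\ge\pi_1$ gives
$V_1\ge U_1\ge0$, so $K_1\ge\|U_1\|_2^2>0$. Thus $\alpha>0$, and
Theorem~\ref{thm:main} gives (a). Clearly (a) implies (b).

Assume (b). Admissibility is the nonvanishing of the polynomial
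$\prod_\mu\det(U_\mu^*U_\mu)\det(V_\mu^*V_\mu)$ in the entries of $B$.
This polynomial is nonzero when player $a$ acts on a single agent of
$\cC_a$. Admissible matrices are therefore dense among the nonnegative
$n\times r$ matrices. By \eqref{eq:asymptotic} and continuity,
\begin{equation}
\alpha\ge0\quad\text{for every nonnegative }B\in\mathbb R^{n\times r}.
\label{eq:alpha-nonnegative}
\end{equation}

\emph{Modes $\mu\ne1$.}
Let $Q=\Pi_\mu+\Pi_{\bar\mu}$ if $\mu$ is nonreal, and $Q=\Pi_{-1}$ if
$\mu=-1$. This is a real projector. The cyclic subclasses have equal
mass, so $y_{a\mu}^*\one=0$ and $Q\one=0$. If $b\ge0$ is the only nonzero
column of $B$, then $\operatorname{tr}K_\mu=b^\top\Pi_\mu b$. Hence
\eqref{eq:alpha-nonnegative} gives $b^\top Qb\ge0$. For real
$w\in\im(Q)$ and $w'\in\ker(Q)$, take $b=\one+\delta(w+w')$ with
$|\delta|$ small. We obtain
\[
\delta\,\one^\top w+\delta^2(w+w')^\top w\ge0 .
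\]
It follows that $\one^\top w=0$ and, since $w'$ can be scaled, that
$w'\perp w$. Thus $Q$ is symmetric.

Consequently the right eigenvectors for $\mu$ and $\bar\mu$ span the same
space as the left ones. The left eigenvectors are supported on the free
classes, so $x_{a\mu}$ vanishes outside $\cC_a$. The right eigenvectors
are constant on cyclic subclasses, so $\pi_a$ is constant on each of
them. If these subclasses have sizes $n_j$, then
$\sum_jn_j\mu^j=\one^\top x_{a\mu}=0$. This holds for every $h_a$th root
of unity $\mu\ne1$, so the $n_j$ are equal. Hence $\pi_a$ is uniform on
$\cC_a$ and $y_{a\mu}=x_{a\mu}/|\cC_a|$. Therefore $\Pi_\mu$ is
Hermitian.

\emph{The mode $\mu=1$ when $r\ge2$.}
Suppose that $Y_1^\top w_0=0$ and $X_1^\top w_0\ne0$ for some real $w_0$.
For $B'\in\mathbb R^{n\times(r-1)}$, consider the linear forms
\[
f(w)=\det(Y_1^\top[B'\ w]),\qquad g(w)=\det(X_1^\top[B'\ w]).
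\]
The maps $X_1^\top$ and $Y_1^\top$ are onto. A generic $B'$ with positive
entries therefore gives $f\ne0$ and $g(w_0)\ne0$. Choose $w_1$ with
$f(w_1)\ne0$. Since $f(w_0)=0$, the product $fg$ is negative at some
$w=w_1+sw_0$. Let $b'$ be the first column of $B'$. For small $\delta>0$,
the matrix $B=[B'\ \ b'+\delta w]$ is nonnegative, and
\[
\det K_1=\delta^2f(w)g(w)<0 .
\]
The real matrix $K_1$ then has a negative eigenvalue, contrary to
\eqref{eq:alpha-nonnegative}. Hence
$\ker(Y_1^\top)\subseteq\ker(X_1^\top)$. The two matrices have equal
rank, so $\im(X_1)=\im(Y_1)$ and $\Pi_1$ is symmetric.
\end{proof}

\begin{remark}[Graph form of the condition]
The eigenvectors of Section~\ref{subsec:modes} translate (c) as follows.
With one aperiodic free class, (c) always holds. With one periodic free
class, it holds if and only if the class is doubly stochastic and every
$x_{1\mu}$ with $\mu\ne1$ vanishes outside it. With several free classes,
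it holds if and only if each is doubly stochastic and receives no weight
from any outside agent. In particular, an irreducible marginal network
satisfies (c) if and only if it is primitive or doubly stochastic.
\end{remark}

\subsection{Primitive Networks and the Mixing Time}

Let $A$ be primitive and marginal, hence row-stochastic, with stationary
distribution $\pi$. Its mixing time \cite{LP2017} is
\[
\tau:=\min\{k\ge1:\ \|A^k-\one\pi^\top\|_\infty\le1/2\}.
\]
A suitable norm in Theorem~\ref{thm:main} gives a threshold that depends
on the network only through $\tau$. Here the penalties may vary
independently.

\begin{corollary}[Mixing-time threshold]
\label{cor:mixing}
Let $A$ be primitive and marginal, let $B\ge0$ be nonzero, and let
$\Gamma$ be any positive diagonal matrix. If
\begin{equation}
\|B\Gamma^{-1}B^\top\|_\infty<\frac1{8\tau+4},
\label{eq:mixing}
\end{equation}
then $\cA_\nu$ is Schur for all three protocols. For every sufficiently
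large $\tau$ there is such a network, with one player and $B\ge0$, for
which $\|B\Gamma^{-1}B^\top\|_\infty<15/\tau$ and $\rho(\cA_\nu)>1$.
\end{corollary}

\begin{proof}
Normalize with $\bar\Gamma=\Gamma$ and $t=1$. Delete the zero columns of
$B$, which do not affect $\chi_\nu$. Then $V=B^\top\one$ and
$U=B^\top\pi$ are positive, and $K=U^\top V>0$. Use the norm
$\|u\|=\max_m|u_m|/V_m$, where $V_m$ is the $m$th entry of $V$. In this
norm $\|VU^\top\|=K$. Since $|s+K|\ge K$ for $\re s\ge0$, we have
$\beta_1\le2$.

The sequence $\|A^k-\one\pi^\top\|_\infty$ is submultiplicative and
bounded by $2$. Its sum over $k\ge0$ is therefore at most $4\tau$. For
$|z|\le1$ we have $Z_1(z)=\sum_{k\ge0}z^k(A^k-\one\pi^\top)$, so
$|Z_1(z)|\one\le4\tau\one$. Also $|N_\nu|\le B^\top B$. It follows that
\begin{align*}
|H_1(z)|V&\le B^\top(|Z_1(z)|+2I)BB^\top\one\\
&\le(4\tau+2)\|BB^\top\|_\infty V .
\end{align*}
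Hence $t_0\le(8\tau+4)\|BB^\top\|_\infty<1$.

For the lower bound, take agents $0,\ldots,\tau$. Agent $0$ keeps its
opinion, and agent $j\ge1$ copies agent $j-1$. Let $b=e_0+2e_\tau$, with
penalty $t$. For one player $N_\nu=0$, and
\[
b^\top(I-zA)^{-1}b=4+\frac{1+2z^\tau}{1-z}.
\]
The loop thus has an eigenvalue outside the closed unit disk if
$(t+4)(1-z)+1+2z^\tau$ has a zero with $|z|<1$. Choose $a\in(0,3\pi/4)$
with $\sqrt2\,ae^{a-3\pi/4}=3\pi/4$, which is possible by continuity. Put
$t=\tau/a-4$ and $z=e^{s/\tau}$. As $\tau\to\infty$, the expression tends
locally uniformly to $1+2e^s-s/a$. This limit vanishes at
$s=a-3\pi/4+3\pi\ii/4$, which has negative real part. Hurwitz's theorem
gives the required zero for all large $\tau$. Moreover
$\|bb^\top\|_\infty/t=6a/(\tau-4a)<15/\tau$ for large $\tau$.

In this network, $\|A^k-\one e_0^\top\|_\infty$ equals $2$ for $k<\tau$
and $0$ for $k=\tau$. Replace $A$ by
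$(1-\delta)A+\delta\one\one^\top/(\tau+1)$ with $\delta>0$ small. The new
matrix is primitive. By continuity its mixing time is $\tau$ and the loop
remains unstable.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

All values below are exact, and $\Gamma=tI$ throughout.

\subsection{Two Free Classes}

For $a\ge0$, let
\[
A=\begin{bmatrix}1&0&0\\0&1&0\\1&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\1&1\\0&a\end{bmatrix}.
\]
Here $Y_1=[e_1\ e_2]$ and $X_1=[e_1+e_3\ \ e_2]$, so
\[
K_1=\begin{bmatrix}1&1\\1+a&2\end{bmatrix},\qquad
\alpha=\frac{3-\sqrt{5+4a}}2 .
\]
At large penalties, all three protocols are stable for $a<1$ and unstable
for $a>1$. At $a=1$, the matrix $B$ is not admissible. The diagonal of
$K_1$ is positive for every $a$, so applying the scalar test to each
class separately would miss the instability.

\subsection{Zero Damping and Disagreement between Protocols}
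\label{subsec:example-zero}

Let
\[
A=\begin{bmatrix}0&1&0\\1&0&0\\0&1&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&1\\1&0\\4&2\end{bmatrix}.
\]
The mode $1$ has $K_1=4$. For the mode $-1$ we have
$U_{-1}=(-\frac12,\frac12)^\top$ and $V_{-1}=(3,3)^\top$, so
$\omega_0=0$. Using $Z_{-1}(-1)=\frac12\Pi_1+e_3(e_3-e_1)^\top$ and
$b_1^\top b_2=8$ in Proposition~\ref{prop:higher}, we obtain
\[
\rho(\cA_\nu(t))=
\begin{cases}
1-\frac{33}2t^{-2}+O(t^{-3}),&\nu=\EQ,\PBR,\\[2pt]
1+\frac{15}2t^{-2}+O(t^{-3}),&\nu=\SBR.
\end{cases}
\]
If the two players sweep in the opposite order, then $\omega_1=81/2$ and
sequential play is stable for large penalties. The update order alone can
thus decide stability at arbitrarily large penalties.

\subsection{Comparison with a Known Exact Threshold}

Let $A$ be a primitive stochastic matrix of order three, and let
$B=\one\one^\top$ with $p=3$. Then $Z_1(z)B=0$ and $\phi_1=0$, so
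\eqref{eq:t1} gives $t_1=2\|N_\nu\|_2$. Exact feedback is therefore
stable for every $t>0$, and parallel play is stable for $t>12$. For the
instance of this type in \cite{GB2026}, the exact parallel threshold is
$15/2$.

\section{Conclusion}
\label{sec:conclusion}

For fixed penalty ratios, large-penalty stability can now be decided on
every FJ network under each of the three protocols. Nonzero first-order
damping gives a common verdict, and positive damping gives an explicit
threshold. At zero damping the verdict may depend on the protocol and,
under exact feedback, may first appear at an order close to $np$.
Admissible nonnegative influence always suffices on a network with a
single aperiodic free class. On other marginal networks, this guarantee
forces the free classes to be doubly stochastic.

Theorem~\ref{thm:order} leaves a gap of order $p^2$ between its two
bounds. Its extremal examples use signed influence and exact feedback.
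The largest order under nonnegative influence, and under one-sweep play,
remains to be determined.

\appendices

\section{Proofs of the Threshold Results}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:pencil}, the loop is Schur if and only if
$\chi_\nu(\cdot,\eps)$ has no zero in the closed unit disk.

\emph{Part 1.}
For $|z|\le1$ the block $I-zA$ is invertible. Its Schur complement in
\eqref{eq:chi} is $I+\eps[B^\top(I-zA)^{-1}B+(1-z)N_\nu]$, which is
invertible under the stated bound.

\emph{Part 2.}
By Lemma~\ref{lem:pencil}, only the eigenvalues tending to $\Sigma$
matter. Fix $\mu\in\Sigma$ and a small closed disk around $\bar\mu$ on
which $Z_\mu$ is defined. For $z$ in this disk and $\eps$ small,
eliminate $u$ from \eqref{eq:reduced} and write $\mu z=1+\eps s$. Then
$1/z$ is a closed-loop eigenvalue if and only if
\begin{equation}
\det\bigl(sI-U_\mu^*(I+\eps H_\mu(z))^{-1}V_\mu\bigr)=0 .
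\label{eq:scaled}
\end{equation}
The subtracted matrix is $K_\mu+O(\eps)$, uniformly on the disk. Every
solution $s$ is therefore bounded and satisfies
$\det(sI-K_\mu)=O(\eps)$. It lies within $O(\eps^{1/r_\mu})$ of
$\sigma(K_\mu)$. Conversely, as a function of $s$, the left side of
\eqref{eq:scaled} tends locally uniformly to $\det(sI-K_\mu)$. By
Hurwitz's theorem, every eigenvalue of $K_\mu$ is approached by
solutions. Since $|1/z|=1-\eps\re s+O(\eps^2)$ and $r_\mu\le r$, we
obtain \eqref{eq:asymptotic}.

\emph{Part 3.}
Let $z\in\Omega_\mu$, and let $(\xi,u)$ solve \eqref{eq:reduced}. Put
$s=t(1-\mu z)$, so that $\re s\ge0$. The two equations give
\[
s\xi=U_\mu^*(tu)=-K_\mu\xi-U_\mu^*H_\mu(z)u .
\]
Because $K_\mu$ is positive stable,
$\xi=-(sI+K_\mu)^{-1}U_\mu^*H_\mu(z)u$. The second equation in
\eqref{eq:reduced} becomes
\[
tu=-\bigl(I-V_\mu(sI+K_\mu)^{-1}U_\mu^*\bigr)H_\mu(z)u .
\]
Hence $t\|u\|\le\beta_\mu\eta_\mu\|u\|$. For $t>t_0$ this forces $u=0$,
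and then $\xi=0$. By Lemma~\ref{lem:reduction}, $\chi_\nu$ has no zero in
any $\Omega_\mu$, and these sets cover the disk.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Drop the index $\mu$. For $\re s\ge0$ and $x\in\mathbb C^p$, put
$\xi=U^*x/(s+K)$ and $y=x-V\xi$. Then $U^*y=s\xi$, so
$\re(\bar\xi U^*y)\ge0$. With $c=\re K/\|U\|_2^2>0$, we have
$\|V-cU\|_2=\|V\|_2\sin\phi$. Therefore
\begin{align*}
\|x\|_2^2
&\ge\|y\|_2^2+2\re\bigl(\bar\xi(V-cU)^*y\bigr)+|\xi|^2\|V\|_2^2\\
&\ge\|y\|_2^2-2|\xi|\|V\|_2\|y\|_2\sin\phi+|\xi|^2\|V\|_2^2\\
&\ge\|y\|_2^2\cos^2\phi .
\end{align*}
Thus $\beta_\mu\le1/\cos\phi_\mu$, which proves \eqref{eq:t1}.

For sharpness, let $w=(\cos\phi,\sin\phi)^\top$ and
$w'=(\sin\phi,-\cos\phi)^\top$. Apply Lemma~\ref{lem:realization} with
$0<\kappa<1$ and
\[
A_0=\operatorname{diag}(1,0),\qquad B_0=I,\qquad C_0=[\kappa w\ \ w'].
\]
Then $r=1$ and $\Sigma=\{1\}$. Separating the pole at $z=1$ in
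\eqref{eq:realization} gives
\[
V_1U_1^\top=\kappa we_1^\top,\qquad
H_1(z)=\kappa(I-we_1^\top)+zw'e_2^\top .
\]
Hence $K_1=\kappa\cos\phi$, $\phi_1=\phi$, and
$t_1\le(1+2\kappa)/\cos\phi$. On the other hand, for any scalar $\delta$,
\[
\det(I-A_0+\delta B_0C_0)=\delta\kappa(\cos\phi-\delta).
\]
So $1\in\sigma(\cA_{\EQ}(t))$ at $t=1/\cos\phi-\kappa$. This value is at
least $t_1(1-\kappa)/(1+2\kappa)$, which exceeds $\vartheta t_1$ for
small $\kappa$.
\end{proof}

\section{Proof of the Order Bounds}
\label{app:order}

\begin{proof}[Proof of Theorem~\ref{thm:order}, Part 1]
The eigenvalues are bounded algebraic functions of $\eps$ near $0$, so
they have convergent Puiseux expansions. The same is true of their
squared moduli for $\eps>0$, and one of these is largest for all small
$\eps$. This gives the dichotomy with $q$ rational. By
\eqref{eq:asymptotic}, $q\ge1$.

Let $\Psi=\sum_k\psi_k(\eps)y^k$ be one of the polynomials
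\eqref{eq:Psi}, and let $k$ be the first index with $\psi_k\not\equiv0$.
By the degree bound in Theorem~\ref{thm:complete},
$|\psi_k(\eps)|\ge c_1\eps^{(n_\nu-1)p}$ for small $\eps$, with $c_1>0$.
A zero $y$ with $0<|y|\le1$ satisfies
$|\psi_k|\le|y|\sum_{j>k}|\psi_j|$, and the sum is bounded. Hence
$|y|\ge c_2\eps^{(n_\nu-1)p}$ with $c_2>0$. Now write
$\rho=\rho(\cA_\nu(t))$. For each $t$, either $\rho-1$ is a zero of
$\Psi_+$ or $\Psi_-$, or $\rho^2-1$ is a zero of $\Psi_0$. In case
\eqref{eq:order} these numbers are nonzero and tend to zero. Therefore
$q\le(n_\nu-1)p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}, Part 2]
Put $m=n-5p\ge1$, $h=2p+1$, and $\ell=m+h$. We construct a loop in which
one mode moves along the unit circle by an angle of order $\eps^p$. Its
radial displacement will be of the order of $\eps$ times the $m$th power
of that angle.

\emph{Step 1: the network.}
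Let $P(z)=\sum_{j=1}^{\ell}P_jz^j$ be a real polynomial, to be chosen.
Take states $x_1,\ldots,x_\ell$ and $s_2,\ldots,s_p$, and abbreviate
$s_1:=x_1-x_2$. Consider the update
\begin{align*}
x_1^+&=x_h-\eps\Bigl(s_p+\sum_{j=1}^{\ell}P_jx_j\Bigr),\\
x_j^+&=x_{j-1}\quad(2\le j\le\ell),\\
s_j^+&=\eps s_{j-1}\quad(2\le j\le p).
\end{align*}
Only $p$ rows depend on $\eps$, so the update matrix has the form
$A_0-\eps B_0C_0$, where $B_0$ has $p$ columns. The FJ matrix $A_0$ has
order $\ell+p-1=n-2p$. Its only free class is a cycle of length $h$, and
its remaining eigenvalues are zero. Lemma~\ref{lem:realization}, with
$\kappa$ large, gives a network of order $n$ with $r=1$. Its nonzero
closed-loop eigenvalues are those of the update at $\eps=1/(t+\kappa)$.
The shift by $\kappa$ changes neither $c$ nor $q$, so it suffices to
study the update as $\eps\downarrow0$.

In $I-z(A_0-\eps B_0C_0)$, the block of all states other than $x_1$ is
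unit lower triangular. Eliminating it shows that the determinant is
\begin{equation}
1-z^h+\eps P(z)+\eps^pz^p(1-z).
\label{eq:designed}
\end{equation}
Put $z=e^{\ii\theta}$, with $\theta$ complex, and multiply by
$\ii e^{-\ii h\theta/2}$. Then \eqref{eq:designed} becomes
$\Phi(\theta,\eps)=E(\theta,\eps)+\ii\eps f(\theta)$, where
\begin{align*}
E(\theta,\eps)&=2\sin(h\theta/2)+2\eps^p\sin(\theta/2)-\eps g(\theta),\\
f(\theta)&=\textstyle\sum_jP_j\cos((j-h/2)\theta),\\
g(\theta)&=\textstyle\sum_jP_j\sin((j-h/2)\theta).
\end{align*}
These three functions are real for real arguments.

\emph{Step 2: the polynomial $P$.}
Let $\theta_k=2\pi k/h\in[0,\pi)$ for $0\le k\le p$, and fix
$\varsigma\in\{1,-1\}$. For each integer $i\ge0$, the ratio
$\cos((i+\frac12)\theta)/\cos(\theta/2)$ is a polynomial of degree
exactly $i$ in $\cos\theta$. The indices $j=p+1,\ldots,\ell$ correspond
to $i=0,\ldots,m+p$. We can therefore choose $P$ so that
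\[
f(\theta)=\cos(\theta/2)(\cos\theta-\cos\theta_1)^mR(\cos\theta)
\]
for any prescribed real polynomial $R$ of degree at most $p$. The values
of $R$ at the $p+1$ distinct points $\cos\theta_k$ are free. Since
$\cos(\theta_k/2)\ne0$ and $\sin\theta_1\ne0$, we may choose them so that
\begin{equation}
\begin{aligned}
&(-1)^kf(\theta_k)>0\quad(k\ne1),\\
&f(\theta)=\varsigma(\theta-\theta_1)^m+O(|\theta-\theta_1|^{m+1}).
\end{aligned}
\label{eq:f-conditions}
\end{equation}
Adding a multiple of $z^p-z^{p+1}$ to $P$ leaves $f$ unchanged and adds a
multiple of $\sin(\theta/2)$ to $g$. We use this freedom to make
$g(\theta_1)=0$.

\emph{Step 3: the eigenvalues.}
At $(\theta_k,0)$, both $E$ and $\Phi$ vanish and have
$\theta$-derivative $(-1)^kh$. By the implicit function theorem, $E$ has
a unique nearby zero $\hat\theta$ and $\Phi$ has a unique nearby zero
$\theta$. Both are $\theta_k+O(\eps)$, and $\hat\theta$ is real.
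Integrating $\partial_\theta\Phi$ along the segment between them gives
\[
-\ii\eps f(\hat\theta)
=\Phi(\theta,\eps)-\Phi(\hat\theta,\eps)
=\bigl((-1)^kh+O(\eps)\bigr)(\theta-\hat\theta).
\]
The corresponding eigenvalue $\lambda=e^{-\ii\theta}$ thus satisfies
\begin{equation}
\ln|\lambda|=\operatorname{Im}\theta
=-\frac{(-1)^k}{h}\,\eps f(\hat\theta)\bigl(1+O(\eps)\bigr).
\label{eq:modulus}
\end{equation}
For $k\ne1$, this is negative and of exact order $\eps$, by
\eqref{eq:f-conditions}. For $k=1$, the condition $g(\theta_1)=0$ gives
$E(\theta_1,\eps)=2\eps^p\sin(\pi/h)$. Hence
\[
\hat\theta-\theta_1=c_0\eps^p(1+O(\eps)),\qquad
c_0=\frac2h\sin\frac\pi h>0 .
\]
Equations \eqref{eq:f-conditions} and \eqref{eq:modulus} now yield
\[
\ln|\lambda|=\frac{\varsigma c_0^m}{h}\,\eps^{mp+1}\bigl(1+O(\eps)\bigr).
\]
These eigenvalues and their conjugates account for all $h$ peripheral
modes, and the other eigenvalues tend to zero. Since $mp+1\ge2$, the pair
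with $k=1$ determines the spectral radius for small $\eps$. Thus
\eqref{eq:order} holds with $q=mp+1$ and $c=-\varsigma c_0^m/h$.
\end{proof}

\end{document}
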